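# A Direct Soundness Proof for the Verification of Catamorphism-Based Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Algorithm $\mathcal T_{cata}$ of De Angelis, Fioravanti, Pettorossi, and Proietti. It turns a program on algebraic data types, with contracts specified by catamorphisms, into constrained Horn clauses on integers and booleans. Its soundness theorem says that the contracts are valid whenever these clauses are satisfiable. We give a short, self-contained proof that converts a model of the output into a model of the program. The proof covers contracts that are assumed in their own verification, and it needs no theory of fold/unfold transformations. We correct two slips by which the published pseudo-code loses clauses, since either would make the theorem false. We also prove termination, provided that constraints are generalized by widening and each new definition has at most one atom per catamorphism and argument. Without the latter proviso, the algorithm can loop on catamorphisms with parameters.

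## 1 Introduction

In the tradition of Hoare (1969), the intended behaviour of a function is described by a precondition and a postcondition, which together form its *contract* (Meyer 1992). For functions on algebraic data types (ADTs), contracts typically mention length, sortedness, or the multiplicity of an element. These are computed by structural recursions called *catamorphisms* (Meijer et al. 1991).

De Angelis et al. (2022b), cited below as DFPP, verify such contracts by means of constrained Horn clauses (CHCs). Their Algorithm $\mathcal T_{cata}$ defines new predicates, unfolds them, inserts the contracts as lemmas, and folds. No ADT remains in the result. Their main theorem (DFPP, Theorem 3) states that satisfiability of the result implies validity of all the contracts.

The published proof appeals to a general correctness theorem for transformation rules (De Angelis et al. 2022a). That theorem rests on results of Tamaki and Sato (1984; 1986) and Etalle and Gabbrielli (1996), which involve transformation sequences, predicate levels, and measures on derivations. It also requires each inserted lemma to hold in the least model. For a recursive call, however, the lemma is the very contract being verified, so a further argument is needed.

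We avoid both the general theory and the circularity. Given a model of the output, we interpret each program predicate as *the largest relation that makes the new definitions true*. The transformed goals then say that this relation satisfies the contracts, and the other transformed clauses say that it is closed under the program clauses. Formulas of this kind have been used before, by De Angelis et al. (2022c) and Katsura et al. (2025); see Section 7.

Our contributions are as follows.

(i) We prove the soundness theorem from one elementary lemma, for every choice of new definitions (Section 6). The algorithm is that of DFPP, with two clause-losing slips of its pseudo-code corrected (Section 5).

(ii) We prove termination when widening is used and definitions keep at most one atom per catamorphism and argument (Appendix A).

(iii) We show that both corrections are necessary, and that termination can fail if definitions keep all atoms (Appendix B).

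## 2 Preliminaries on Constrained Horn Clauses

The *basic sorts* are the integers and the booleans. The values of an *ADT sort* are finite constructor terms, and all sorts are nonempty. A *constraint* is a quantifier-free formula of linear integer arithmetic and boolean logic. Every interpretation extends the standard structure $\mathbb D$ for these symbols.

A *clause* is a universally closed formula $H\leftarrow e,G$, where $e$ is a constraint and $G$ is a conjunction of atoms. It is *definite* if $H$ is an atom, and a *goal* if $H$ is *false*. It *has basic sort* if all its terms do.

Fix a finite set $P$ of definite clauses, and let $M$ be its least model (Jaffar and Maher 1994). We use two immediate consequences of leastness.

**(L1)** Let $\Pi$ be a set of predicates whose clauses mention only predicates of $\Pi$. If an interpretation $J$ satisfies these clauses, then every $\Pi$-atom true in $M$ is true in $J$. Indeed, making all other predicates universally true turns $J$ into a model of $P$.

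**(L2)** Every ground atom true in $M$ is the head of an instance of a clause of $P$ whose body is true in $M$. Otherwise, deleting that atom would leave a smaller model.

## 3 A Motivating Example

Clauses 1–2 append an element to a list, and clauses 3–4 count occurrences. Goal 5 expresses the contract that appending never decreases a multiplicity.

```
1. snoc([],X,[X]).
2. snoc([H|T],X,[H|S]) :- snoc(T,X,S).
3. count(V,[],N) :- N=0.
4. count(V,[H|T],N) :- N=ite(V=H,K+1,K), count(V,T,K).
5. false :- N1>N2, snoc(A,X,B), count(V,A,N1), count(V,B,N2).
```

From definition D below, the transformation derives T1–T3 (with constraints simplified).

```
D.  new(X,V,N1,N2) :- snoc(A,X,B), count(V,A,N1), count(V,B,N2).

T1. new(X,V,N1,N2) :- N1=0, N2=ite(V=X,1,0).
T2. new(X,V,N1,N2) :- N1=ite(V=H,K1+1,K1), N2=ite(V=H,K2+1,K2),
                      K1=<K2, new(X,V,K1,K2).
T3. false :- N1>N2, new(X,V,N1,N2).
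```

The constraint `K1=<K2` in T2 is the contract, assumed for the recursive call.

One model of T1–T3 interprets `new(X,V,N1,N2)` as `N1=<N2`. The largest interpretation of `snoc(A,X,B)` that makes D true is then "every integer occurs in `B` at least as often as in `A`". This relation satisfies goal 5. It also satisfies clauses 1–2, so it contains the real `snoc`. Hence the contract is valid. The general proof follows the same pattern.

## 4 Contracts and Definitions Based on Catamorphisms

The predicates of $P$ are divided into *catamorphisms* and *program predicates*. The clauses of the latter, called *program clauses*, are arbitrary, except that they mention no catamorphism.

**Definition 1 (Catamorphisms).** A catamorphism atom has the form $h(X,T,Y)$. Its *inputs* are a possibly empty tuple $X$ of basic *parameters* and an ADT argument $T$. Its *outputs* $Y$ have basic sorts. For each constructor $k$ of the sort of $T$, there is exactly one clause

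$$h(X,k(V,T_1,\dots,T_m),Y)\leftarrow b,\ f_1(X,T_{i_1},Y_1),\dots,f_r(X,T_{i_r},Y_r).$$

Here $X,V,T_1,\dots,T_m,Y,Y_1,\dots,Y_r$ consist of distinct variables, and the $f_j$ are catamorphisms, which may omit parameters. The *combining function* $b$ is a constraint, or an atom of a program predicate that depends only on clauses of basic sort. In $M$, each catamorphism is a total function from its inputs to its outputs.

This covers the list and tree schemata (A)–(D) of DFPP. Contracts and the definitions introduced by the algorithm have the same shape, so we present them together.

**Definition 2 (Assertions).** An *assertion* for a program predicate $p$ is a universally closed formula

$$p(Z)\wedge c\wedge F\ \rightarrow\ Q,$$

where: (i) $Z$ is a tuple of distinct variables, (ii) $c$ is a constraint, (iii) $F$ is a conjunction of catamorphism atoms on ADT variables of $Z$, and (iv) the outputs of $F$ are distinct variables that do not occur in $Z$, in $c$, or in the inputs of $F$.

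- It is a *contract* if $Q$ is a constraint. A contract $K$ is *valid* if $M\models K$. It is logically equivalent to the goal $\gamma(K)$: $\mathit{false}\leftarrow\neg Q,c,p(Z),F$.
- It is a *definition* if $Q$ is $\mathit{newp}(U)$, where $\mathit{newp}$ is a *new* predicate, not occurring in $P$, and $U$ lists the basic variables of the premise.

## 5 The Transformation Algorithm

Inserting contracts and folding both apply assertions to the body of a clause.

**Definition 3 (Matches).** Let $C$: $H\leftarrow e,G$ be a clause, and let $A_1,\dots,A_k$ be the program atoms of $G$. A *match* of $C$ consists of instances

$$A_j\wedge c_j\wedge F_j\rightarrow Q_j\qquad(j=1,\dots,k)$$

of assertions, subject to the following condition. Let $F^+$ be the conjunction of those atoms of $F_1,\dots,F_k$ that are not in $G$. The outputs of $F^+$ must be distinct variables that do not occur in $C$, in $c_1,\dots,c_k$, or in the inputs of $F^+$.

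The match is *enabled* if $\mathbb D\models\forall(e\rightarrow\exists W.\,c_1\wedge\dots\wedge c_k)$, where $W$ lists the variables of the $c_j$ that are not in $C$. We write

$$C^+:\qquad H\leftarrow e,\ G,\ F^+,\ c_1,\dots,c_k,\ Q_1,\dots,Q_k.$$

The algorithm takes $P$ and a set $\mathit{Cns}$ containing one contract for each program predicate. It uses the following procedures, which act on sets elementwise.

**Unfold.** Given a definition $p(Z)\wedge c\wedge F\rightarrow \mathit{newp}(U)$:

- (U1) For every clause $p(t)\leftarrow e,G$ of $P$, renamed apart, form the *resolvent* $(\mathit{newp}(U)\leftarrow e,G,c,F)\{Z/t\}$.
- (U2) While some catamorphism atom has a non-variable ADT argument, replace it by the corresponding instance of the body of its clause, with new local variables.
- (U3) While possible, replace $h(X,T,Y),h(X,T,Y')$ by $Y=Y',h(X,T,Y)$.

Clauses with unsatisfiable constraints are discarded.

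**Apply-Contracts.** Given $C$, choose a match by contracts of $\mathit{Cns}$. One always exists, obtained by renaming the contracts apart. Return either $H\leftarrow e,G,F^+$ or, provided the match is enabled, $C^+$.

**Fold.** Given $C$ and a set $\Delta$ of definitions, choose an enabled match by definitions of $\Delta$. Return $H\leftarrow e,Q_1,\dots,Q_k$.

The procedures of DFPP make particular choices of matches. They reuse the atoms of $G$ where possible, rename the remaining variables apart, and test conditions that imply enabledness. (When reusing atoms, we regard a parameter shared within a contract as an equality in its precondition $c$.) Our proofs hold for all choices.

The main loop searches for a set $\Delta$ with which Fold succeeds.

```
InCls := OutCls := { γ(K) | K ∈ Cns };
while InCls ≠ ∅ do
    NewDefs := Define(InCls);
    RCls    := Apply-Contracts(Unfold(NewDefs));
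    OutCls  := OutCls ∪ RCls;
    InCls   := the clauses of RCls with an uncovered program atom;
Δ := the latest definition of each program predicate;
TransfCls := Fold, with Δ, of the goals and of the clauses
             of OutCls derived from Δ
```
*Figure 1. Algorithm $\mathcal T_{cata}$.*

We have corrected two slips in the printed pseudo-code. There, Apply-Contracts returns nothing when its test fails, and a clause passed from $\mathit{RCls}$ to $\mathit{InCls}$ never enters $\mathit{OutCls}$. In both cases the clause must be kept (Appendix B).

**Define.** In the printed version, a program atom $A$ of $H\leftarrow e,G$ is *covered* if a renamed definition contains $A$ and all catamorphism atoms of $G$ on ADT variables of $A$, and has a constraint implied by $e$. For an uncovered atom, Define creates a definition from these atoms, or adds them to the latest definition and generalizes its constraint. The constraints of definitions concern inputs only. Outputs always enter a clause as new variables, and (U1) does not instantiate them, so the results satisfy Definition 2.

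For termination we use a *bounded* version, which keeps one atom per catamorphism and argument. A *slot* of $p(Z)$ is a pair $s=(h,Z_i)$, where $h$ is a catamorphism on the sort of $Z_i$. To each slot we assign an atom $a_s=h(X_s,Z_i,Y_s)$, with variables $X_s,Y_s$ of its own. We write $\langle S,c\rangle$ for a definition with premise $p(Z)\wedge c\wedge\bigwedge_{s\in S}a_s$, where $c$ mentions only $Z$ and the $X_s$ with $s\in S$.

Let $A$ be a $p$-atom in the body of $H\leftarrow e,G$, a clause renamed apart from these variables. Let $S_A$ be the set of slots $(h,Z_i)$ such that $G$ has an $h$-atom on the $i$-th argument of $A$. Fix one such atom per slot, and let $\vartheta$ be the substitution that maps $p(Z)$ to $A$ and these $a_s$ to the chosen atoms. We say that $\langle S,c\rangle$ *covers* $A$ if

$$S_A\subseteq S\quad\text{and}\quad\mathbb D\models\forall(e\rightarrow c\vartheta).$$

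Let $e_A$ be a projection of $e$, that is, a constraint such that $\langle S_A,e_A\rangle$ covers $A$. The bounded Define visits each program atom $A$ of $\mathit{InCls}$ in turn.

- If $p$ has no definition, it introduces $\langle S_A,e_A\rangle$.
- If the latest definition $\langle S,c\rangle$ for $p$ does not cover $A$, it introduces $\langle S\cup S_A,\alpha(c,e_A)\rangle$.

As in DFPP, $\alpha$ is a *widening* (Cousot and Halbwachs 1978). This means that $\alpha(c,c')$ uses only variables of $c$ and $c'$, that it is implied by each of them, and that no infinite sequence $c_{i+1}=\alpha(c_i,c_i')$ becomes strictly weaker at every step.

If the catamorphisms have no parameters, the bound loses nothing, because (U3) already merges atoms in the same slot.

**Theorem 1 (Termination).** *With the bounded Define and a widening $\alpha$, the algorithm of Figure 1 terminates and returns a set $\mathit{TransfCls}$.*

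**Theorem 2 (Soundness).** *Let $P$ and $\mathit{Cns}$ be as above, and let $\Delta$ be any set of definitions. Suppose that $\mathit{TransfCls}$ is obtained by applying Fold, with $\Delta$, to every clause of*

$$\{\gamma(K)\mid K\in \mathit{Cns}\}\ \cup\ \textit{Apply-Contracts}(\mathit{Unfold}(\Delta)).$$

*Then every clause of $\mathit{TransfCls}$ has basic sort, and if $\mathit{TransfCls}$ is satisfiable, all contracts in $\mathit{Cns}$ are valid. In particular, this holds for every output of the algorithm of Figure 1, with either version of Define.*

Theorem 2 is proved in the next section. Theorem 1, which that proof does not use, is proved in Appendix A.

## 6 Proof of Soundness

**Lemma 1.** *Let $J$ agree with $M$ on the catamorphisms. Suppose that $C$ has an enabled match by assertions that are true in $J$. If $J\models C^+$, then $J\models C$.*

*Proof.* Take a valuation of the variables of $C$ that makes $e$ and $G$ true in $J$. Since the match is enabled, we can extend it to $W$ so that all $c_j$ hold. Give arbitrary values to the other variables, except the outputs of $F^+$. By totality, these outputs can then be chosen so that $F^+$ holds. Now each premise $A_j\wedge c_j\wedge F_j$ holds, and hence so does each $Q_j$. The body of $C^+$ is thus true, and $H$ follows. ∎

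*Proof of Theorem 2.* A folded clause contains only constraints and atoms of new predicates, so it has basic sort.

Let $I$ be a model of $\mathit{TransfCls}$. Let $J$ interpret the new predicates as in $I$ and the catamorphisms as in $M$. For a program predicate $p$ and a tuple $z$ of values, put

$$J\models p(z)\quad\text{iff}\quad J\models\forall\big((c\wedge F\rightarrow \mathit{newp}(U))\{Z/z\}\big)\ \text{ for all }\ \big(p(Z)\wedge c\wedge F\rightarrow \mathit{newp}(U)\big)\in\Delta.\tag{$*$}$$

The formulas evaluated on the right contain no program predicate, so $J$ is well defined. By construction, every definition of $\Delta$ is true in $J$. We now go through the transformation backwards.

*Step 1: the contracts are true in $J$.* Let $C$ be a clause to which Fold was applied. The folded clause is true in $I$, and hence in $J$. It implies $C^+$, which has the same head and a larger body. By Lemma 1, $J\models C$. This applies in particular to the goals $\gamma(K)$, so all contracts are true in $J$.

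*Step 2: the clauses of $\mathit{Unfold}(\Delta)$ are true in $J$.* Let $C$ be such a clause. The clause that Apply-Contracts returns for $C$ was folded, so it is true in $J$ by Step 1. If it is $C^+$, Lemma 1 applies because the contracts are true in $J$. If it is $H\leftarrow e,G,F^+$, Lemma 1 applies with all $c_j$ and $Q_j$ replaced by *true*.

*Step 3: the program clauses are true in $J$.* Any valuation that makes a body true in $J$ before a step (U2) or (U3) extends to one that makes it true afterwards. For (U2) this follows from (L2), and for (U3) from functionality. Discarded clauses are trivially true. By Step 2, all resolvents are therefore true in $J$.

Now take a program clause $p(t)\leftarrow e,G$ and a valuation that makes $e$ and $G$ true in $J$. Let $z$ be the value of $t$. The resolvents of this clause with the definitions for $p$ give exactly the right-hand side of $(*)$. So $J\models p(z)$.

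For (U2) we used that a combining function $b$ true in $M$ is true in $J$. This is immediate when $b$ is a constraint. To cover atoms $b$, carry out Step 3 first for the predicates without ADT arguments. Their definitions have no catamorphism atoms, so (U2) does not occur. Then (L1) gives the required fact about $b$.

*Conclusion.* By Step 3 and (L1), every program atom true in $M$ is true in $J$. The two interpretations agree on catamorphisms. So a valuation that makes the premise of a contract true in $M$ makes it true in $J$, and by Step 1 it satisfies the postcondition. Thus every contract is valid. ∎

## 7 Related Work and Conclusions

The algorithm and its soundness statement are due to DFPP. Appendix A follows the outline of their termination proof, and the bounded Define supplies the bound on catamorphism atoms that their proof takes for granted. Assuming a specification for recursive calls goes back to Hoare (1971).

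The closest antecedent of $(*)$ is in De Angelis et al. (2022c). They substitute a model of $\mathit{TransfCls}$ into the definitions, quantify the parameters universally, and obtain strengthened contracts. They deduce the validity of those contracts *from* the soundness of $\mathcal T_{cata}$. We use such formulas to interpret the program predicates, and deduce soundness from them.

The closest antecedent of our method is Theorem 1 of Katsura et al. (2025), where a model is pulled back along a catamorphism. It concerns a different transformation, which replaces constructors by integer functions and has no catamorphism parameters, guarded definitions, or inserted contracts. For a single definition with $c=\mathit{true}$ and no parameters, $(*)$ becomes their pull-back. Reading extra scalar arguments as universally quantified is also familiar from array abstraction (Monniaux and Gonnord 2015).

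Two successors of $\mathcal T_{cata}$ retain the ADT arguments and preserve satisfiability in both directions (De Angelis et al. 2023; 2024). Their correctness is again obtained from theorems on sequences of transformation rules. The 2023 paper separates the search for definitions from a final unfold, strengthen, and fold pass, as our Theorem 2 does. It also notes that lemmas must not be inserted into the goals.

Our proof shows why that precaution suffices. Since the goals are folded without any inserted lemma, the contracts hold in $J$ before anything is known about the program. They can then be used freely to show that $J$ satisfies the program clauses, whatever the pattern of recursion. The only induction principle left is the leastness of $M$.

## Appendix A

*Proof of Theorem 1.* Each call of Define, Unfold, and Apply-Contracts terminates. For (U2), note that an atom is replaced by finitely many atoms on proper subterms of its ADT argument.

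Consider the successive definitions $\langle S,c\rangle$ for one predicate. The set $S$ only grows and $c$ only weakens, so a covered atom stays covered. Moreover, each new definition covers the atom that caused it, which its predecessor did not. Hence each step enlarges $S$ or strictly weakens $c$. There are finitely many slots, so $S$ is eventually constant. After that, the widening allows only finitely many steps.

Thus finitely many definitions are introduced in all. An iteration that introduces none leaves $\mathit{InCls}$ empty, and the loop stops.

At that point every program atom in $\mathit{OutCls}$ is covered by a definition of $\Delta$: either it was covered when its clause was generated, or that clause went through Define. For each such atom, apply its substitution $\vartheta$ to this definition and rename the remaining variables apart. The atoms for slots in $S_A$ lie in $G$, the other atoms have new outputs, and $e$ implies the instantiated constraint. These instances form an enabled match, so Fold succeeds. ∎

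## Appendix B

**Lost clauses.** Let $P$ consist of $p(X)\leftarrow q(X)$ and $q(X)\leftarrow\mathit{true}$, with $X$ an integer input. Take the contracts $p(X)\rightarrow\mathit{false}$, which is invalid, and $q(X)\wedge c\rightarrow\mathit{true}$. Unfolding the definition for $p$ gives the single clause $\mathit{newp}(X)\leftarrow q(X)$.

- If $c$ is $X>0$, the test of Apply-Contracts fails, and the printed procedure drops this clause.
- If $c$ is *true* and projection is exact, the first definition for $q$ has constraint *false*. The clause is then not covered, and the printed loop never adds it to $\mathit{OutCls}$.

In either case the output has a model in which $\mathit{newp}$ is empty and all other new predicates are universally true. Both corrections of Section 5 are therefore needed.

**Unbounded definitions.** Take the program clause $p(L,L)\leftarrow p(L,L')$ and the contract

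$$p(L_1,L_2)\wedge \mathit{count}(X_1,L_1,N_1)\wedge \mathit{count}(X_2,L_2,N_2)\rightarrow N_1\ge0.$$

Use the printed Define and Apply-Contracts. When a definition is extended, each of its catamorphism atoms is either identified with an atom of the clause or renamed apart.

Suppose that the latest definition has constraint *true*, with $m\ge1$ atoms on the first argument and $n\ge1$ on the second, all having distinct parameter variables. Initially $m=n=1$. Unfolding gives a body with $p(L,L')$ and $m+n$ atoms on $L$. Step (U3) merges none of them, since their parameters differ. Apply-Contracts adds an atom on $L'$ with a new parameter.

No existing definition covers $p(L,L')$. The next definition therefore has the same form, with at least $m+n$ atoms on the first argument, and the loop never stops. So Theorem 2 of DFPP, on termination, fails for the printed Define when catamorphisms have parameters. Soundness is unaffected.
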